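\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Tracking Rates for Filter-Based PID Control\\ of an Ideally Monitored Cavity Mode in a Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a cavity mode with damping rate $\gamma$ can be brought to a reference amplitude by measuring its output and feeding back displacements, as in Gough's quantum PID controller. Detection is ideal. The initial state is known and pure, with finite photon-number variance, but need not be Gaussian. For $\gamma t\geq 2$, the least mean-square error for the worst such state is of exact order $\gamma t\,e^{-2\gamma t}$ if the homodyne phase is scheduled in advance. Feedback to the phase reduces it to at most $24e^{-2\gamma t}$, whatever the initial energy, and no measurement of the output reduces it below $e^{-2\gamma t}$. With this phase feedback, a PID controller with fixed gains attains the exponent $2\gamma$ at a constant set point. Under adaptive homodyne detection, no non-coherent state in this class admits a larger exponent.
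\end{abstract}

\section{Introduction}
A controller acting on a filtered estimate makes two errors: the estimate misses the reference, and the plant misses the estimate. Gough \cite{Gough} constructed a quantum model of a cavity mode under PID control in which a large derivative gain suppresses the fluctuations of the first error. He identified the second with the conditional variance $\V(t)$ of the mode, remarked that it might be minimized over the phase of the measured quadrature, and mentioned feedback to the detector as another architecture. His analysis assumes a Gaussian initial state. Here we carry out that minimization, up to constant factors, for pure states that need not be Gaussian. This shows how far his controller can be improved.

The table gives the least mean-square tracking error at time $t\geq2$, measured in cavity lifetimes. Detection is ideal, and the initial state is known and has finite photon-number variance.
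\begin{center}
\begin{tabular}{lll}
Measurement & One photon & Worst pure state\\ \hline
constant phase & $\sim\sqrt{\pi/2}\,e^{-3t/2}$ & $\infty$\\
phase scheduled in advance & $\sim t\,e^{-2t}$ & of order $t\,e^{-2t}$\\
feedback to the phase & $e^{-2t}$ & between $e^{-2t}$ and $24e^{-2t}$\\
arbitrary & $e^{-2t}$ & between $e^{-2t}$ and $24e^{-2t}$
\end{tabular}
\end{center}
The controller of \cite{Gough} falls under the first two rows. Feedback to the detector therefore improves on it by an unbounded factor, and at most a factor of $24$ then remains to be gained in the worst case.

The closest earlier work is that of Rigo, Mota-Furtado and O'Mahony \cite{RMO}, who asked which diffusive unravelling localizes a damped oscillator fastest. In our units, they found that the exponent $1$ is always available and that squeezed states can localize with exponent $2$. They proposed a state-dependent unravelling and tested it numerically on Fock and cat states. For Gaussian models the best unravelling for stationary control was found by Wiseman and Doherty \cite{WD}, and Gough's controller has since been applied to a linearized optomechanical model \cite{HH}. The best energy-independent bound we know of for general states is $1/(e^t-1)$. It follows from heterodyne detection, by the computation that underlies the de Finetti theorem of \cite{DOS}.

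Our phase law cancels the noise in one conditional expectation. That idea is not ours: for one photon it is Wiseman's adaptive phase measurement \cite{W95}, realized in \cite{Martin}, and Cao, He and Li \cite{CHL} derive it for a general observable as a method of variance reduction. The contributions here are the second-order bound, uniform in the state, to which it leads, the sharp order for scheduled phases, and the optimality of the exponent for each individual state.

Section \ref{sec:filter} recalls the filter and gives an inequality for pure states. Section \ref{sec:open} treats scheduled phases, and Section \ref{sec:detector} treats feedback to the detector. In Section \ref{sec:PID} we close the PID loop and collect the results as Theorem \ref{thm:main}.

\subsection{The Controlled Cavity}
We take $\gamma=1$ and work in the frame rotating with the mode. With vacuum input $B$, the mode $a_t$ and the homodyne record $Y$ obey
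\begin{equation}
da_t=-\tfrac12a_t\,dt+dU(t)-dB(t),\qquad
dY(t)=e^{i\theta(t)}\big(dB(t)+a_t\,dt\big)+\mathrm{H.c.}
\label{eq:model}
\end{equation}
Here $U$ is the accumulated classical drive. It may contain a term proportional to $dY$, as derivative action requires; the corresponding $SLH$-coefficients are constructed in \cite{Gough}, following \cite{W94}. A fixed quadrature of a mode of frequency $\omega$ corresponds to $\theta(t)=-\omega t$.

Put $\xi(t)\triangleq\int_0^te^{-(t-s)/2}dU(s)$. By linearity, $a_t-\xi(t)$ is the undriven mode. Its record, which we call the \emph{free record}, is
\[
dY^0=dY-2\,\mathrm{Re}(e^{i\theta}\xi)\,dt .
\]
A controller knows its own drive, and so obtains $Y^0$ by subtraction. We describe closed loops in terms of this record and its completed filtration $(\mathscr{Y}_t)$.

\begin{definition}
A \textbf{phase law} is a real process $\theta$ that is progressively measurable for $(\mathscr{Y}_t)$. It is a \textbf{schedule} if it is deterministic. A \textbf{controller} is a phase law together with a continuous adapted complex semimartingale $U$.
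\end{definition}

For comparison we also allow an \emph{arbitrary measurement}, meaning any POVM on the undriven output up to time $t$, with $\xi(t)$ any function of the outcome.

\subsection{The Tracking Error}
For a continuously differentiable reference $r$, set
\[
\Err(t)\triangleq\E\big[(a_t-r(t))^\ast(a_t-r(t))\big].
\]
This vanishes exactly when the mode is in the coherent state of amplitude $r(t)$. Let $\pi_t$ be the filter of the undriven mode. The estimate of $a_t$ is $\hat a_t=\pi_t(a)+\xi(t)$, and conditioning on the record gives
\begin{equation}
\Err(t)=\E\,\V(t)+\E\,|r(t)-\hat a_t|^2,\qquad
\V(t)\triangleq\pi_t(a^\ast a)-|\pi_t(a)|^2 .
\label{eq:split}
\end{equation}
The choice $\xi(t)=\min(t,1)\,(r(t)-\pi_t(a))$ removes the second term for $t\geq1$. Thus $\E\,\V(t)$ is the least error for a given measurement. For non-Gaussian states $\V(t)$ is in general random, and it satisfies no closed Riccati equation.

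\section{Quantum Filtering}\label{sec:filter}
Write $N=a^\ast a$ and $\eps=e^{-t}$. Throughout, the initial state $\psi$ is a unit vector in the domain of $N$.

\subsection{Filtering a Pure State}
For a vector $\phi=\sum c_k|k\rangle$ define
\[
F_\phi(z,S)\triangleq\sum_k\frac{c_k\,h_k(z,S)}{\sqrt{k!}},\qquad\text{where}\quad
e^{zw-Sw^2/2}=\sum_kh_k(z,S)\frac{w^k}{k!}.
\]
We have $\sum|h_k|^2/k!=\pi^{-1}\int|e^{zw-Sw^2/2}|^2e^{-|w|^2}d^2w$, which is locally bounded for $|S|<1$. Hence $F_\phi$ is holomorphic on $\Omega\triangleq\mathbb{C}\times\{|S|<1\}$. With primes denoting $z$-derivatives,
\[
F_{a\phi}=F_\phi',\qquad\partial_SF_\phi=-\tfrac12F_\phi'' ,
\]
and $f_\phi\triangleq F_\phi(\cdot,0)$ is the Bargmann function of $\phi$. The map $\phi\mapsto F_\phi(\cdot,S)$ is \emph{injective} for each $|S|<1$: if this function vanishes, then so do all the $S$-derivatives there, and hence $F_\phi\equiv0$.

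Let $\Q$ be the measure under which $Y^0$ is a Wiener process. For any phase law, the Belavkin--Zakai equation
\[
d\chi_t=e^{i\theta}a\chi_t\,dY^0-\tfrac12N\chi_t\,dt,\qquad\chi_0=\phi,
\]
has the explicit solution $\chi_t=K_t\phi$ given by \cite{W96}
\begin{gather}
\langle k|K_t\phi\rangle=\frac{\eps^{k/2}}{\sqrt{k!}}\,F_\phi^{(k)}(R_t,S_t),
\label{eq:K}\\
R_t\triangleq\int_0^te^{i\theta(s)-s/2}dY^0(s),\qquad S_t\triangleq\int_0^te^{2i\theta(s)-s}ds .\nonumber
\end{gather}
Moreover, $\|K_t\phi\|^2$ and $F_\phi(R_t,S_t)$ are $\Q$-martingales, and
\begin{equation}
aK_t\phi=e^{-t/2}K_t\,a\phi .
\label{eq:intertwine}
\end{equation}
For finite superpositions of number states, these statements follow from the It\={o} formula in finite dimensions. Approximation in $L^2(\Q)$ extends the martingale statements to all $\phi$, and (\ref{eq:intertwine}) to the domain of $a$. By Doob's inequality the approximation is also uniform in $t$, in probability, so $K_t\phi$ is continuous in $t$.

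The physical law of the record has density $\|K_t\psi\|^2>0$ with respect to $\Q$ on $\mathscr{Y}_t$, and $\E$ refers to this law. The conditional state is $\psi_t=K_t\psi/\|K_t\psi\|$, and $\pi_t(X)=\langle\psi_t|X\psi_t\rangle$. The innovations $dI=dY^0-2\,\mathrm{Re}(e^{i\theta}\pi_t(a))\,dt$ form a Wiener process. We need the filter equation
\begin{equation}
d\pi_t(X)=\pi_t(\mathscr{L}X)\,dt+\big\{\pi_t(e^{i\theta}Xa+e^{-i\theta}a^\ast X)-\pi_t(X)\pi_t(e^{i\theta}a+e^{-i\theta}a^\ast)\big\}dI
\label{eq:BKS}
\end{equation}
only for $X=a,a^\ast,N$, where $\mathscr{L}a=-a/2$ and $\mathscr{L}N=-N$. For these, the same approximation applied to $\psi$, $a\psi$ and $a^2\psi$ justifies (\ref{eq:BKS}) and shows that the moments in it are continuous.

\subsection{The Variance of a Pure State}
For a mixed state, the variance may equal the mean photon number however weak the excitation. For a pure state it is bounded by second-order quantities.

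\begin{lemma}\label{lem:pure}
Let $\phi$ be a unit vector with photon-number probabilities $p_k$. Put $n=\|a\phi\|^2$, $m=\|a^2\phi\|^2<\infty$ and $V=n-|\langle\phi|a\phi\rangle|^2$. Then, reading $0/0$ as $0$,
\begin{equation}
\sqrt V\leq n+\sqrt m,\qquad\Big|\sqrt V-\frac{p_1}{\sqrt{p_0+p_1}}\Big|\leq2\sqrt m .
\label{eq:pure}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the orthogonal complement of $\phi$, so that $\sqrt V=\|\Pi a\phi\|$. Write $a\phi=\langle1|\phi\rangle\,|0\rangle+\zeta$, where $\|\zeta\|^2=\sum_{k\geq2}kp_k\leq m$. Since $\|\Pi|0\rangle\|^2=1-p_0$,
\[
\big|\sqrt V-\sqrt{p_1(1-p_0)}\big|\leq\sqrt m .
\]
The first inequality follows because $p_1\leq1-p_0\leq n$. The second follows because
\[
p_1(1-p_0)-\frac{p_1^2}{p_0+p_1}=\frac{p_0p_1(1-p_0-p_1)}{p_0+p_1}
\]
lies between $0$ and $m$.
\end{proof}

As $V$ is unchanged by displacements, we may apply the lemma with $a$ replaced by $a-\alpha$, for any $\alpha\in\mathbb{C}$.

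\section{Scheduled Phases}\label{sec:open}

\subsection{Lower Bounds from Number States}
\begin{proposition}\label{prop:photon}
For $\psi=|1\rangle$:
\begin{enumerate}
\item every measurement has $\E\,\V(t)\geq e^{-2t}$;
\item every schedule has $\E\,\V(t)\geq(t-1)e^{-2t}$;
\item a constant phase has $\E\,\V(t)\sim\sqrt{\pi/2}\,e^{-3t/2}$ as $t\to\infty$.
\end{enumerate}
For $\psi=|k\rangle$, a constant phase has $\E\,\V(t)\geq\frac12ke^{-t}-\frac14$.
\end{proposition}

\begin{proof}
For one photon, every conditional state is supported on the span of $|0\rangle$ and $|1\rangle$. If its photon number is $p$, then positivity gives $|\pi_t(a)|^2\leq p(1-p)$, so $\V\geq p^2$. As $\E\,p=\eps$, the first claim follows from Jensen's inequality.

Under a phase law, $K_t|1\rangle=R_t|0\rangle+\sqrt\eps\,|1\rangle$ and $\V=p^2$, whence
\begin{equation}
\E\,\V(t)=\eps^2\,\E_\Q\big[(|R_t|^2+\eps)^{-1}\big].
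\label{eq:one}
\end{equation}
For a schedule, $|R_t|^2$ is distributed under $\Q$ as $\lambda_1g_1^2+\lambda_2g_2^2$. Here the $g_j$ are independent standard normal variables, $\lambda_j\geq0$ and $\lambda_1+\lambda_2=1-\eps$. The expectation in (\ref{eq:one}) is convex and symmetric in $(\lambda_1,\lambda_2)$, so it is least when $\lambda_1=\lambda_2$. It is therefore at least
\[
\int_0^\infty\frac{e^{-x}\,dx}{(1-\eps)x+\eps}\geq\int_0^1\frac{1-x}{x+\eps}\,dx\geq t-1 .
\]
For a constant phase $\lambda_2=0$, and the expectation is asymptotic to $(2\pi)^{-1/2}\int_{\mathbb R}(x^2+\eps)^{-1}dx=\sqrt{\pi/(2\eps)}$.

For $|k\rangle$, rotational symmetry lets us take the constant phase to be zero. Then $\psi_t$ has real coefficients. Writing $a=q_1+iq_2$ with $q_j$ self-adjoint, we have $\pi_t(q_2)=0$, and so $\V\geq\pi_t(q_2^2)-\frac12$. Finally, $\E\,\pi_t(q_2^2)=\frac14+\frac12k\eps$.
\end{proof}

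\subsection{Balanced Schedules}
Call a schedule \emph{balanced at time $t$} if $S_t=0$. One switch suffices: take $\theta(s)=0$ until $e^{-s}=(1+\eps)/2$, and $\theta(s)=\pi/2$ afterwards. At time $t$ this is equivalent to heterodyne detection. Let $D(\beta)=e^{\beta a^\ast-\bar\beta a}$, and put
\[
\phi_\beta\triangleq D(-\beta)\psi,\qquad c_k(\beta)\triangleq\langle k|\phi_\beta\rangle .
\]
We use the standard identities
\begin{equation}
f_{D(-\beta)\phi}(z)=e^{-|\beta|^2/2-\beta z}f_\phi(z+\bar\beta),\qquad
\frac1\pi\int|c_k(\beta)|^2\,d^2\beta=1 .
\label{eq:Weyl}
\end{equation}

\begin{lemma}\label{lem:thermal}
For a schedule balanced at time $t$, let $\beta=\bar R_t/(1-\eps)$. Then $D(-\sqrt\eps\beta)\psi_t$ is proportional to $\eps^{N/2}\phi_\beta$, and $\beta$ has physical density $\frac{1-\eps}{\pi}\|\eps^{N/2}\phi_\beta\|^2$. In particular, whatever $\psi$ may be, the mean probability of $k$ photons in this displaced state is $(1-\eps)\eps^k$.
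\end{lemma}

\begin{proof}
By (\ref{eq:K}), the Bargmann function of $K_t\psi$ is $f_\psi(R_t+\sqrt\eps z)$. Since $R_t+\eps\bar\beta=\bar\beta$, the first identity in (\ref{eq:Weyl}) gives
\[
D(-\sqrt\eps\beta)K_t\psi=e^{(1-\eps)|\beta|^2/2}\,\eps^{N/2}\phi_\beta .
\]
Under $\Q$, the variable $R_t$ is centred Gaussian with $\E_\Q R_t^2=0$ and $\E_\Q|R_t|^2=1-\eps$. Thus $\beta$ has $\Q$-density $\frac{1-\eps}{\pi}e^{-(1-\eps)|\beta|^2}$, and multiplying by $\|K_t\psi\|^2$ gives the physical density. The last claim follows from the second identity in (\ref{eq:Weyl}).
\end{proof}

The lemma gives the first-order bound $\E\,\V(t)\leq\eps/(1-\eps)$ mentioned in the introduction.

\subsection{The Cost of a Zero}
The factor $t$ in Proposition \ref{prop:photon} comes from records for which $R_t$ falls near the zero of the Bargmann function. A general state may have infinitely many zeros, and we need a bound on their total cost. Set
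\[
\Phi_\eps(x,y)\triangleq\frac{|y|^4}{|x|^2+\eps|y|^2},\qquad\Phi_\eps(0,0)\triangleq0 .
\]

\begin{lemma}\label{lem:local}
For every entire function $f$,
\[
\int_{|z|<1}\Phi_\eps(f,f')\,d^2z\leq\log(1+1/\eps)\,\max_{|z|\leq8}|f|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is not constant and that the maximum is $1$. Let $\Delta$ be the unit disc and $\mu=\max_{|z|\leq1}|f'|$. Cauchy's estimate gives $0<\mu\leq1/7$.

Fix $w\in f(\Delta)$. Cauchy's estimate at a point where $|f'|=\mu$ provides $z_1$ with $|z_1|\leq2$ and $|f(z_1)-w|\geq\mu$. Now $|f-w|\leq2$ on the disc of radius $6$ about $z_1$, and $\Delta$ lies in the concentric disc of radius $3$. By Jensen's formula, $f$ takes the value $w$ at most $\log_2(2/\mu)$ times in $\Delta$.

On $\Delta$ we have $\Phi_\eps(f,f')\leq|f'|^2\mu^2/(|f|^2+\eps\mu^2)$. Changing variables to $w=f(z)$ bounds the integral by
\[
\mu^2\log_2(2/\mu)\int_{f(\Delta)}\frac{d^2w}{|w|^2+\eps\mu^2}.
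\]
The set $f(\Delta)$ has area at most $\pi\mu^2$, and the integrand decreases with $|w|$. The last integral is therefore at most its value on $\{|w|<\mu\}$, which is $\pi\log(1+1/\eps)$. Finally, $\pi\mu^2\log_2(2/\mu)<1$ for $\mu\leq1/7$.
\end{proof}

\begin{proposition}\label{prop:zeros}
There is an absolute constant $C$ such that, for every $\psi$ and $t\geq2$, a schedule balanced at time $t$ gives $\E\,\V(t)\leq C\,t\,e^{-2t}$. For fixed $\psi$, such schedules satisfy
\begin{equation}
\lim_{t\to\infty}\frac{\E\,\V(t)}{t\,e^{-2t}}=\sum_{z:\,f_\psi(z)=0}|f_\psi'(z)|^2e^{-|z|^2}.
\label{eq:zeros}
\end{equation}
\end{proposition}

\begin{proof}
Apply the second inequality of (\ref{eq:pure}) to the displaced state in Lemma \ref{lem:thermal}, for which $\E\,m=2\eps^2/(1-\eps)^2$. Minkowski's inequality gives
\begin{equation}
\Big|\sqrt{\E\,\V(t)}-\eps\sqrt{(1-\eps)J_\eps}\,\Big|\leq\frac{2\sqrt2\,\eps}{1-\eps},\qquad
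J_\eps\triangleq\frac1\pi\int\Phi_\eps\big(c_0(\beta),c_1(\beta)\big)\,d^2\beta .
\label{eq:J}
\end{equation}
Averaging over translates of the unit disc, we write
\[
J_\eps=\frac1{\pi^2}\int j_\eps(\beta)\,d^2\beta,\qquad
j_\eps(\beta)\triangleq\int_{|z|<1}\Phi_\eps\big(c_0(\beta+\bar z),c_1(\beta+\bar z)\big)\,d^2z .
\]
Let $f$ be the Bargmann function of $\phi_\beta$. By (\ref{eq:Weyl}), the last integrand is $e^{-|z|^2}\Phi_\eps(f,f'-\bar zf)$. The function $\Phi_\eps(x,y)$ increases with $|y|$, and satisfies $\Phi_\eps(x,2y)\leq16\Phi_\eps(x,y)$ and $\Phi_\eps(x,x)\leq|x|^2$. As $|f'-\bar zf|\leq2\max(|f|,|f'|)$, the integrand is at most $16|f|^2+16\Phi_\eps(f,f')$. Also, by the Cauchy--Schwarz inequality,
\[
\max_{|z|\leq8}|f|^2\leq M(\beta)\triangleq e^{128}\sum_k2^{-k}|c_k(\beta)|^2 .
\]
Lemma \ref{lem:local} now yields
\begin{equation}
j_\eps(\beta)\leq16\big(\pi+\log(1+1/\eps)\big)M(\beta).
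\label{eq:dom}
\end{equation}
By (\ref{eq:Weyl}), $\int M\,d^2\beta$ is finite and independent of $\psi$. With (\ref{eq:J}), this proves the uniform bound.

For the limit, consider $\Phi_\eps(c_0(\bar z),c_1(\bar z))=e^{-|z|^2}\Phi_\eps(f_\psi,f_\psi'-\bar zf_\psi)$. It is at most $|f_\psi'-\bar zf_\psi|^4/|f_\psi|^2$, which is locally bounded except at the simple zeros of $f_\psi$. Near a simple zero $z_j$ it equals
\[
(1+o(1))\,\frac{w_j}{|z-z_j|^2+\eps},\qquad w_j\triangleq|f_\psi'(z_j)|^2e^{-|z_j|^2},
\]
where $o(1)\to0$ as $z\to z_j$, uniformly in $\eps$. Hence $j_\eps(\beta)/t\to\pi\sum_{|z_j-\bar\beta|<1}w_j$ for almost every $\beta$. By (\ref{eq:dom}) and dominated convergence, $J_\eps/t\to\sum_jw_j$. Together with (\ref{eq:J}), this proves (\ref{eq:zeros}).
\end{proof}

Thus the error under heterodyne detection is of order $te^{-2t}$ precisely when the Bargmann function has a simple zero. This includes all even and odd cat states.

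\section{Feedback to the Detector}\label{sec:detector}

\subsection{Acquiring \& Locking}
In the bound $\sqrt V\leq n+\sqrt m$, the means of $n$ and $m$ decay as $e^{-t}$ and $e^{-2t}$ under every measurement. It is therefore enough to keep $n$ from fluctuating. The phase provides the one real parameter needed for this.

\begin{lemma}\label{lem:lock}
Let a phase law be given up to time $t_0\geq0$, and let $\alpha$ be $\mathscr{Y}_{t_0}$-measurable. For $t\geq t_0$ put
\[
b_t=a-\alpha e^{-(t-t_0)/2},\qquad n_t=\|b_t\psi_t\|^2,\qquad m_t=\|b_t^2\psi_t\|^2 .
\]
For each $\delta>0$ the law has a piecewise constant continuation, with finitely many switches in each bounded interval, such that for all $t\geq t_0$
\[
\E\,\V(t)\leq e^{-2(t-t_0)}\Big(\sqrt{\E\,n_{t_0}^2+\delta^2}+\sqrt{\E\,m_{t_0}}\Big)^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. By (\ref{eq:intertwine}),
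\[
e^{2t}m_t=\|K_t(a-\alpha e^{t_0/2})^2\psi\|^2\big/\|K_t\psi\|^2 .
\]
Conditioning on $\mathscr{Y}_{t_0}$ and using the martingale property of $\|K_t\phi\|^2$, we get $\E\,m_t=e^{-2(t-t_0)}\E\,m_{t_0}$ for any continuation. From (\ref{eq:BKS}),
\[
d\big(e^{t-t_0}n_t\big)=2e^{t-t_0}\,\mathrm{Re}\big(e^{i\theta(t)}\Gamma_t\big)\,dI(t),\qquad
\Gamma_t\triangleq\pi_t(b_t^\ast b_ta)-n_t\,\pi_t(a).
\]

Let $\tau_0=t_0$. At time $\tau_j$ set
\begin{equation}
\theta=\tfrac\pi2-\arg\Gamma_{\tau_j},
\label{eq:law}
\end{equation}
with $\arg0=0$. Hold this value until the first later time $\tau_{j+1}$, if there is one, at which
\[
|\Gamma_t-\Gamma_{\tau_j}|=\tfrac\delta2\,e^{-3(t-t_0)/2}.
\]
Setting $\theta=0$ from time $\sup_j\tau_j$ onwards defines a phase law for all times. Its process $\Gamma$ is continuous, so the $\tau_j$ cannot accumulate at a finite time.

By construction, $|\mathrm{Re}(e^{i\theta(t)}\Gamma_t)|\leq\frac\delta2e^{-3(t-t_0)/2}$. Thus $e^{t-t_0}n_t-n_{t_0}$ is a martingale whose total quadratic variation is at most $\delta^2$, and
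\[
\E\,n_t^2\leq e^{-2(t-t_0)}\big(\E\,n_{t_0}^2+\delta^2\big).
\]
The result follows from $\sqrt{\V(t)}\leq n_t+\sqrt{m_t}$ and Minkowski's inequality.
\end{proof}

For one photon, the choice $t_0=0$, $\alpha=0$ gives $(1+\delta^2)e^{-2t}$, so the first bound of Proposition \ref{prop:photon} is the exact infimum. For a general state, a short balanced stage beforehand removes the dependence on the initial moments.

\begin{proposition}\label{prop:24}
For every $\psi$ there is a piecewise constant phase law with $\E\,\V(t)\leq24e^{-2t}$ for all $t\geq\log5$.
\end{proposition}

\begin{proof}
Use a schedule balanced at $t_0=\log5$. Then apply Lemma \ref{lem:lock} with $\delta=1/10$ and $\alpha=\beta/\sqrt5$, where $\beta$ is as in Lemma \ref{lem:thermal}. The distribution $\frac45(\frac15)^k$ has second moment $3/8$ and second factorial moment $1/8$. Hence $\E\,m_{t_0}=1/8$ and, by Jensen's inequality, $\E\,n_{t_0}^2\leq3/8$. Finally, $25(\sqrt{0.385}+\sqrt{0.125})^2<24$.
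\end{proof}

\subsection{The Exponent Cannot Be Raised}
Proposition \ref{prop:photon} leaves open the possibility that other states localize faster. With adaptive homodyne detection, only the coherent states do, and for them $\V\equiv0$.

\begin{proposition}\label{prop:each}
If $\psi$ is not a coherent state, then every phase law has
\[
\liminf_{t\to\infty}e^{2t}\,\E\,\V(t)>0 .
\]
\end{proposition}

\begin{proof}
Let $F=F_\psi$ and $G=FF''-(F')^2$. A subscript $t$ on a function will denote evaluation at $(R_t,S_t)$. We have $\|K_t\psi\|^2\,\V(t)=\min_c\|(a-c)K_t\psi\|^2$. Keeping only the components along $|0\rangle$ and $|1\rangle$, and using (\ref{eq:K}), we obtain
\[
\|K_t\psi\|^2\,\V(t)\geq\min_c\Big(|\sqrt\eps F_t'-cF_t|^2+|\eps F_t''-c\sqrt\eps F_t'|^2\Big)\geq\frac{\eps^2|G_t|^2}{1+|F_t|^2+|F_t'|^2}.
\]
The processes $R_t$, $F_t$, $F_t'$ and $F_t''$ are martingales bounded in $L^2(\Q)$, so they converge. Also $S_t\to S_\infty$, with $|S_\infty|\leq1$. Suppose that the $\liminf$ is zero. Fatou's lemma then gives
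\begin{equation}
G_t\to0\qquad\Q\text{-almost surely}.
\label{eq:G0}
\end{equation}
We show that this forces $\psi$ to be coherent. All probabilities below refer to $\Q$.

\medskip
\emph{Case 1: $|S_\infty|<1$ with positive probability.} The process $1-e^{-t}-|S_t|$ is nondecreasing. So for some $t_1$ the event $A=\{|S_{t_1}|<1-e^{-t_1}\}\in\mathscr{Y}_{t_1}$ has positive probability, and $|S_\infty|<1$ on $A$. We claim that if $H$ is holomorphic on $\Omega$ and $H_\infty=0$ almost surely on $A$, then the same holds for $H'$.

Put $Z_t=e^{t/2}(R_\infty-R_t)$. Given $\mathscr{Y}_t$, it has mean $0$ and mean square modulus $1$. By the Burkholder inequality, its conditional fourth absolute moment is bounded by an absolute constant. Since $|S_\infty-S_t|\leq e^{-t}$, Taylor's formula shows that on $A$, with a random implied constant,
\[
X_t\triangleq e^{t/2}H_t+H_t'Z_t=O\big(e^{-t/2}(1+|Z_t|^2)\big).
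\]
Thus $X_t\to0$ in probability on $A$. Given $\mathscr{Y}_t$, the mean of $|X_t|^2$ is $e^t|H_t|^2+|H_t'|^2$, and the mean of $|X_t|^4$ is at most an absolute constant times its square. The Paley--Zygmund inequality therefore gives an absolute $c_0>0$ such that, for $t\geq t_1$ and $\lambda>0$,
\[
c_0\,\Q\big(A\cap\{|H_t'|>\lambda\}\big)\leq\Q\big(A\cap\{|X_t|>\lambda/2\}\big)\longrightarrow0 .
\]
This proves the claim.

By (\ref{eq:G0}) and induction, all $z$-derivatives of $G$ vanish at $(R_\infty,S_\infty)$, almost surely on $A$. Hence $G(\cdot,S)\equiv0$ for some $|S|<1$. The nonzero entire function $F(\cdot,S)$ then has constant logarithmic derivative, say $\beta$. This means that $F_{(a-\beta)\psi}(\cdot,S)\equiv0$, and injectivity gives $a\psi=\beta\psi$.

\medskip
\emph{Case 2: $|S_\infty|=1$ almost surely.} Then $e^{2i\theta(t)}=S_\infty$ for almost every $t$. So $S_\infty$ is $\mathscr{Y}_t$-measurable for every $t>0$, and is constant by Blumenthal's zero--one law. After a phase rotation of $\psi$ we may take $S_\infty=1$. Then $R$ is a real martingale with quadratic variation $1-e^{-t}$, and $R_\infty$ is standard normal.

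Identify $|k\rangle$ with the Hermite polynomial $h_k(x,1)/\sqrt{k!}$ in $L^2$ of the standard normal law. The operator $a$ becomes $d/dx$. Since $\psi$ is in the domain of $N$, it becomes a $C^1$ function $u$ whose derivative is locally absolutely continuous. As the $h_k(R_t,S_t)$ are martingales bounded in $L^2$, we have $F^{(j)}_t=\E_\Q[u^{(j)}(R_\infty)\mid\mathscr{Y}_t]$ for $j\leq2$. Thus (\ref{eq:G0}) says that $uu''=(u')^2$ almost everywhere.

On a component of $\{u\neq0\}$, it follows that $u=ce^{\beta x}$ with $c\neq0$. This cannot vanish at a finite endpoint, so the component is the whole line. Again $a\psi=\beta\psi$.
\end{proof}

\section{The Quantum PID Controller}\label{sec:PID}

\subsection{Tuning}
It remains to check that finite gains suffice. Let $r$ be constant, and write $\mathsf e=r-\hat a$ for the error signal. The feedback law is that of \cite{Gough}, now acting on the exact filter:
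\begin{equation}
dU(t)=k_P\,\mathsf e(t)\,dt+k_I\Big(\int_0^t\mathsf e(s)\,ds\Big)dt+k_D\,d\mathsf e(t).
\label{eq:PID}
\end{equation}
We place both closed-loop poles at $-2$ by choosing
\begin{equation}
k_D\geq0,\qquad k_P=4(1+k_D)-\tfrac12,\qquad k_I=4(1+k_D).
\label{eq:gains}
\end{equation}

\begin{lemma}\label{lem:PID}
Suppose that a phase law has $\E\,\V(t)\leq c\,e^{-2t}$ for all large $t$. Then the controller (\ref{eq:PID}), (\ref{eq:gains}) has
\[
\limsup_{t\to\infty}e^{2t}\,\E|\mathsf e(t)|^2\leq\frac{4c}{(1+k_D)^2}.
\]
\end{lemma}

\begin{proof}
Write (\ref{eq:BKS}) for $X=a$ as $d\pi_t(a)=-\frac12\pi_t(a)\,dt+\Xi_t\,dI$. The martingale $e^{t/2}\pi_t(a)$ is bounded in $L^2$, because $\E|\pi_t(a)|^2\leq\E\,\pi_t(N)=e^{-t}\|a\psi\|^2$. The It\={o} isometry then shows that $v=\E\,\V$ satisfies $\dot v=-v-\E|\Xi_t|^2$ almost everywhere. In particular,
\[
T(s)\triangleq\int_s^\infty\E|\Xi_t|^2\,dt\leq v(s).
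\]

Put $y(t)=\int_0^t\mathsf e\,ds-r/(2k_I)$. Substituting (\ref{eq:PID}) into $d\hat a=-\frac12\hat a\,dt+dU+\Xi\,dI$ gives
\[
dy=\mathsf e\,dt,\qquad d\mathsf e=-4(\mathsf e+y)\,dt-\frac{\Xi_t}{1+k_D}\,dI .
\]
This linear system has a unique adapted solution, which defines $U$. For constants $A_0$ and $A_1$, it is
\[
\mathsf e(t)=(A_0+A_1t)e^{-2t}-\frac1{1+k_D}\int_0^t\mathsf h(t-s)\,\Xi_s\,dI(s),\qquad\mathsf h(s)=(1-2s)e^{-2s}.
\]
For $s\geq0$ we have $e^{3s}\mathsf h(s)^2\leq16e^{-5/2}<4/3$. Integration by parts gives
\[
\int_0^te^{-3(t-s)}\E|\Xi_s|^2ds\leq e^{-3t}T(0)+3\int_0^te^{-3(t-s)}T(s)\,ds\leq3c\,e^{-2t}+O(e^{-3t}).
\]
The It\={o} isometry completes the proof.
\end{proof}

\subsection{The Optimal Tracking Rates}
For a class of measurements, define the worst-case error at time $t$ to be $\sup_\psi\inf\Err(t)$. The supremum is over unit vectors in the domain of $N$. The infimum is over measurements in the class and over drives, both of which may depend on $\psi$ and $t$. We write $\Err_{\mathrm{const}}$, $\Err_{\mathrm{sched}}$, $\Err_{\mathrm{fb}}$ and $\Err_{\mathrm{all}}$ for constant phases, schedules, phase laws and arbitrary measurements, respectively.

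\begin{theorem}\label{thm:main}
Consider the ideally monitored cavity (\ref{eq:model}), with a known pure initial state $\psi$ in the domain of $N$.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all $t\geq2$,
\begin{gather*}
\Err_{\mathrm{const}}(t)=\infty,\qquad(t-1)e^{-2t}\leq\Err_{\mathrm{sched}}(t)\leq C\,t\,e^{-2t},\\
e^{-2t}\leq\Err_{\mathrm{all}}(t)\leq\Err_{\mathrm{fb}}(t)\leq24e^{-2t}.
\end{gather*}
\item For every $\psi$ and every constant reference, the PID controller (\ref{eq:PID}), (\ref{eq:gains}) with the phase law of Proposition \ref{prop:24} achieves
\[
\limsup_{t\to\infty}e^{2t}\Err(t)\leq24\Big(1+\frac4{(1+k_D)^2}\Big).
\]
\item If $\psi$ is not coherent, then every phase law, with any drive, has $\liminf_{t\to\infty}e^{2t}\Err(t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:split}), the infimum of $\Err(t)$ over drives is $\E\,\V(t)$. The lower bounds in part 1 are then given by Proposition \ref{prop:photon}, with $k\to\infty$ in the case of a constant phase. The upper bounds are Propositions \ref{prop:zeros} and \ref{prop:24}. Part 2 follows from (\ref{eq:split}), Proposition \ref{prop:24} and Lemma \ref{lem:PID}. Part 3 follows from (\ref{eq:split}) and Proposition \ref{prop:each}.
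\end{proof}

\subsection{Purity \& Loss}
The exponent $2$ needs both a pure state and ideal detection. For an equal mixture of the coherent states $\pm\beta$, with $\beta\neq0$, we have $\V=4\eps|\beta|^2p(1-p)$, where $p$ is the posterior probability of the plus sign. The overlap of the two output states stays bounded away from zero, and hence so does $\E\,p(1-p)$. The error is then of order $e^{-t}$.

At detector efficiency $\eta<1$, the cavity and the undetected light together form one mode, which holds a fraction $\eps'=1-\eta+\eta\eps$ of the initial energy. The variance of the cavity is $\eps/\eps'$ times the variance of this mode. For one photon, the proof of Proposition \ref{prop:photon} therefore gives $\E\,\V\geq\eps\eps'\geq(1-\eta)e^{-t}$.

Proposition \ref{prop:24} does have a consequence for mixed states, which makes no reference to control.

\begin{corollary}
Let $\varrho$ be a single-mode state with $\mathrm{tr}\{\varrho N^2\}<\infty$, and let $\varrho_\eps$ be its image under pure loss with transmissivity $0<\eps\leq1/5$. Then $\varrho_\eps$ is a mixture of pure states whose mean variance $V$ is at most $24\eps^2$. Moreover, some mixture $\sigma$ of coherent states has $\|\sqrt{\varrho_\eps}\sqrt\sigma\|_1\geq1-24\eps^2$.
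\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:24} to each eigenvector of $\varrho$ with nonzero eigenvalue. The resulting conditional states average to $\varrho_\eps$. The overlap of $\psi_t$ with the coherent state of amplitude $\pi_t(a)$ has squared modulus at least $1-\V(t)$, and hence modulus at least $1-\V(t)$. The second claim follows by joint concavity of the fidelity.
\end{proof}

The convex roof of $V$ is, up to normalization, the nonclassicality measure of \cite{KTVJ}; see also \cite{Yadin}. It is thus of second order in the transmissivity, uniformly in the input energy, and one photon shows that this order is sharp. The trace-distance bound of order $\eps$ in \cite{DOS} gives, by itself, a fidelity of only $1-O(\eps)$.

\section{Conclusion}
For an ideally monitored cavity in a known non-coherent pure state of finite photon-number variance, the best tracking exponent under homodyne detection is $2\gamma$. A PID controller attains it at a constant set point once the filter also steers the local oscillator. Without that second loop, no choice of gains avoids a worst-case loss of order $\gamma t$. We have not determined the best worst-case constant with phase feedback, which lies between $1$ and $24$, and we have made no attempt to optimize $C$.

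\end{document}
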